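# Step Sizes for Consensus with Nonuniform Communication Delays: An Exact Ceiling, and Arbitrary Stability Windows on High-Degree Regular Expanders

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the set of step sizes $c$ for which discrete-time consensus converges under constant, symmetric link delays and no self-delay. For every connected graph, the supremum of the step sizes that some choice of delays makes convergent is determined exactly, and delays in $\{0,1\}$ suffice to reach it. For maximum degree $D\ge2$, it lies between $2/(D+2\sqrt{D-1})$ and $2/(D+1)$, and both bounds are sharp. The main result is that, below this ceiling, convergence need not be governed by a threshold. Given any disjoint compact sets $S,U\subset(1,2)$, every $D$-regular graph with a fixed normalized spectral gap and sufficiently large $D$ has delays under which the iteration converges for $cD\in S$ and diverges exponentially for $cD\in U$. The interval $(1,2)$ cannot be widened. Hence there can be arbitrarily many stability windows, and bisection on $c$ does not in general certify a safe range. In an explicit 30-agent example, $c=1/18$ is stable and $c=1/19$ is not.

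## I. Introduction

In a consensus algorithm, each agent of a multi-agent system (MAS) repeatedly moves toward the values received from its neighbors. The step size $c$ is often the only parameter the designer controls. Without delays, consensus is reached exactly when $0<c<2/\lambda_{\max}(L)$, where $L$ is the graph Laplacian [2]. When neighbors' values are delayed but an agent's own value is not, the classical condition $c<1/\Delta_{\max}$ suffices for all bounded delays [3]. Here $\Delta_{\max}$ is the maximum degree.

Naderi, Blondin, and Roy [1] recently sought larger step sizes for this model. For uniform delays on regular graphs, they derived a sufficient bound from Rouché's theorem. For nonuniform delays, they gave a linear matrix inequality (LMI) that tests one value of $c$, and found a maximal step size by bisection. Their work raises two questions. How large can a convergent step size be under the most favorable delays? And do the convergent step sizes form an interval, as bisection presupposes?

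Delays are known to have non-monotone effects. Their parity influences the synchronization of coupled maps [4], they can improve convergence rates [5], and stability can be lost and regained as they grow [6]. Disconnected sets of stabilizing *gains* are also known, when the plant [7] or the node dynamics [8] can be chosen freely. The model of [1] has no such freedom: the agents are scalar integrators, all links have weight one, and the graph is fixed and undirected. To the author's knowledge, neither question has been answered for it.

Theorem 1 answers the first question for every connected graph. The parities of the delays define a signed Laplacian whose largest eigenvalue bounds $c$, and the bound is exact for delays in $\{0,1\}$. With the signing theorem of Marcus, Spielman, and Srivastava [10], this shows that one-step delays can nearly double the delay-free limit on regular bipartite graphs of large degree.

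Theorem 2, the main result, answers the second question negatively. On regular expanders of large degree $D$, including all large complete graphs, the delays can impose convergence and divergence on any two disjoint compact subsets of $(1/D,2/D)$. The proof reduces heterogeneous delays to a scalar distributed delay, a viewpoint also used in [9]. The main new ingredient is the delay distribution itself, a harmonic law modulated by Fejér kernels in the manner of a Riesz product [12]. It is placed on the links by means of the signing theorem of Bilu and Linial [11].

Section II describes the model, Section III presents the theorems, and Section IV gives an exact example. Section V concludes. Two lemmas are proved in the appendices.

## II. Preliminaries and Problem Description

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple graph on $n\ge2$ agents, with adjacency matrix $H$, degree matrix $\Delta$, and Laplacian $L=\Delta-H$. The second smallest eigenvalue of $L$ is $\lambda_2(L)$. Each link has an integer delay $\tau_{ij}=\tau_{ji}\ge0$, and $H_m$ is the adjacency matrix of the links with delay $m$. Each component of the algorithm in [1] evolves as

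$$w(k+1)=(I-c\Delta)w(k)+c\sum_{m=0}^{\tau_{\max}}H_m\,w(k-m),\qquad k\ge0, \tag{1}$$

where $w(k)\in\mathbb R^n$ and $c>0$.

A step size is **admissible** if $w(k)$ converges to a multiple of the all-ones vector $\mathbf 1$ for every initial history. It is **divergent** if, for almost every $x\in\mathbb R^n$, the constant history $w(-\tau_{\max})=\dots=w(0)=x$ used in [1] gives $\limsup_k\|w(k)\|^{1/k}>1$.

A signing $\sigma:\mathcal E\to\{\pm1\}$ has signed adjacency matrix $H^\sigma$ and signed Laplacian $L^\sigma=\Delta-H^\sigma$, so that

$$x^TL^\sigma x=\sum_{\{i,j\}\in\mathcal E}(x_i-\sigma_{ij}x_j)^2. \tag{2}$$

Throughout, matrix norms are spectral norms, $\mathbb D$ is the open unit disk, and $\mathrm i=\sqrt{-1}$. The characteristic matrix of (1) is

$$M(u)=(1-u)I+cu\Big(\Delta-\sum_mH_mu^m\Big).$$

## III. Main Results

Both theorems rest on the following root criterion, whose first part is standard.

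**Lemma 1.**

1. *A step size is admissible if and only if $M(u)$ is nonsingular for all $u\in\overline{\mathbb D}\setminus\{1\}$.*
2. *If $M(u_0)$ is singular for some $u_0\in\mathbb D$ with $M(u_0)\mathbf 1\ne0$, then the step size is divergent.*

*Proof.* The block companion matrix $A$ of (1) fixes the all-ones vector and satisfies $\det(I-uA)=\det M(u)$. The adjugate of $M(1)=cL$ is a positive multiple of $\mathbf 1\mathbf 1^T$. Hence $(\det M)'(1)$ is a positive multiple of

$$\mathbf 1^TM'(1)\mathbf 1=-n-2c\sum_{\{i,j\}\in\mathcal E}\tau_{ij}\neq0.$$

Thus $1$ is a simple eigenvalue of $A$. Admissibility then means that all other eigenvalues lie in $\mathbb D$, which proves part 1.

For part 2, take the constant history $x$ and set $Y(u)=\sum_{k\ge0}(w(k)-x)u^k$. By (1),

$$M(u)Y(u)=-\frac{cu}{1-u}Lx.$$

Let $v\neq0$ satisfy $M(u_0)v=0$. Then $v^TM(u_0)=0$ by symmetry, and $u_0\ne0$ because $M(0)=I$. Also $Lv\ne0$, since $v$ is not a multiple of $\mathbf 1$. If $\limsup\|w(k)\|^{1/k}\le1$, the series converges at $u_0$, and so $v^TLx=0$. This confines $x$ to a proper subspace. ∎

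By Lyapunov's theorem, the reduced LMI solved in [1, Sec. IV] is feasible exactly when $c$ is admissible. Lemma 1 also recovers the classical bound: for $c<1/\Delta_{\max}$, the matrix $M(u)$ is strictly diagonally dominant on $\overline{\mathbb D}\setminus\{1\}$.

### A. The largest admissible step size

Let $c^*(\mathcal G)$ be the supremum of the step sizes that are admissible for at least one choice of delays.

**Theorem 1.** *Consider the MAS (1), and let $\sigma_{ij}=(-1)^{\tau_{ij}}$.*

1. *Every admissible step size satisfies $c<2/\lambda_{\max}(L^\sigma)$.*
2. *If all delays lie in $\{0,1\}$, every $c<2/\lambda_{\max}(L^\sigma)$ is admissible.*
3. *Consequently $c^*(\mathcal G)=2/\min_\sigma\lambda_{\max}(L^\sigma)$, with the minimum taken over all signings. If $\Delta_{\max}\ge2$, then*
$$\frac{2}{\Delta_{\max}+2\sqrt{\Delta_{\max}-1}}\le c^*(\mathcal G)\le\frac{2}{\Delta_{\max}+1}.$$
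*Complete graphs attain the upper bound. Regular graphs of fixed degree and growing girth approach the lower bound.*

*Proof.* For $u\in[-1,0]$, the matrix $M(u)$ is real and symmetric, with $M(0)=I$ and $M(-1)=2I-cL^\sigma$. If $M(-1)$ is not positive definite, then $M(u)$ is singular for some $u\in[-1,0)$. This proves part 1.

For part 2, suppose $M(u)v=0$ with $\|v\|=1$, and put $\delta=v^*\Delta v$ and $h_m=v^*H_mv$. Then $1/u$ is a root of the real quadratic

$$p(z)=z^2+\big(c(\delta-h_0)-1\big)z-ch_1 .$$

Here $p(1)=c\,v^*Lv\ge0$ and $p(-1)=2-c\,v^*L^\sigma v>0$. With $f_i=|v_i|$, identity (2) gives

$$2|h_1|\le4\sum_{\{i,j\}\in\mathcal E:\ \tau_{ij}=1}f_if_j\le f^TL^\sigma f<2/c,$$

so $|p(0)|<1$. Nonreal roots therefore lie in $\mathbb D$. If the roots are real, one lies in $(-1,1)$, and the signs of $p(\pm1)$ place the other in $(-1,1]$. Hence $u=1$ or $|u|>1$, and Lemma 1 applies.

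Every signing arises from delays in $\{0,1\}$, which gives the formula for $c^*$. By (2), deleting links cannot increase $\lambda_{\max}(L^\sigma)$. On a tree, all signed adjacency matrices are conjugate by diagonal $\pm1$ matrices. Keeping only a largest star thus gives $\lambda_{\max}(L^\sigma)\ge\Delta_{\max}+1$, with equality for a complete graph without delays.

By [10], every graph with $\Delta_{\max}\ge2$ has a signing with $\lambda_{\max}(H^\sigma)\le2\sqrt{\Delta_{\max}-1}$. The opposite signing gives the lower bound on $c^*$. Its sharpness follows as in [11]. In a $D$-regular graph of large girth, a ball of large radius induces a tree with spectral radius $2\sqrt{D-1}-o(1)$. Interlacing then gives $\lambda_{\max}(L^\sigma)\ge D+2\sqrt{D-1}-o(1)$ for every $\sigma$. ∎

*Comparison with earlier bounds.* On a $D$-regular bipartite graph the delay-free limit is $1/D$, so suitable delays enlarge it by a factor tending to $2$ as $D\to\infty$.

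The uniform-delay bound of [1, Lemma 3] does not extend beyond the regular graphs for which it is derived. For a star with $n\ge4$ and delay one, it equals $2/(n-1)$, whereas $c^*=2/n$.

A connected graph on four agents contains a spanning path or star, so $\lambda_{\max}(L^\sigma)\ge2+\sqrt2$ and $c^*\le2-\sqrt2\approx0.586$. Thus the value $0.58$ computed in [1] cannot be raised to $0.59$ by any four-agent graph or any delays.

### B. Stability windows

On a $D$-regular graph, $cD<1$ is always admissible, and $cD\ge2$ never is. The next theorem concerns the values in between.

**Theorem 2.** *Let $S,U\subset(1,2)$ be disjoint compact sets, and let $\gamma\in(0,1)$. There are integers $D_0$ and $T$, depending only on $S$, $U$, and $\gamma$, with the following property. Every $D$-regular graph with $D\ge D_0$ and $\lambda_2(L)\ge\gamma D$ has symmetric delays in $\{1,\dots,T\}$ such that*

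- *every $c$ with $cD\in S$ is admissible, and*
- *every $c$ with $cD\in U$ is divergent.*

The number of agents is unrestricted. With $\gamma=1/2$, the theorem covers all large complete graphs. By [13], it also covers asymptotically almost all regular graphs of any fixed large degree.

For the proof, the step size is reparametrized by $b=2/(cD)-1$, so that $cD\in(1,2)$ corresponds to $b\in(0,1)$. Then

$$\frac{M(u)}{cD}=a_b(u)I-\frac1D\sum_mH_mu^{m+1},\qquad a_b(u)=\frac{1+b}2+\frac{1-b}2\,u. \tag{3}$$

On $\overline{\mathbb D}$, one has $|a_b|\ge b$ and $|a_b-a_{b'}|\le|b-b'|$. Lemma 2 supplies a delay distribution, and Lemma 3 spreads it evenly over the links.

**Lemma 2.** *Let $B_S,B_U\subset(0,1)$ be disjoint nonempty compact sets. There exist a probability vector $(p_1,\dots,p_T)$ and $\varepsilon_0>0$ such that $\Psi(u)=\sum_{m=1}^Tp_mu^{m+1}$ has the following properties.*

*(a) $|a_b(u)-\lambda\Psi(u)|\ge\varepsilon_0|1-u|$ for all $b\in B_S$, $\lambda\in[-1,1]$, and $u\in\overline{\mathbb D}$.*

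*(b) For every $b\in B_U$, the polynomial $a_b-\Psi$ has a nonreal zero in $\mathbb D$.*

The proof is given in Appendix I.

**Lemma 3.** *Let $(p_1,\dots,p_T)$ be a probability vector and let $\eta>0$. For all sufficiently large $D$, every $D$-regular graph has symmetric delays in $\{1,\dots,T\}$ such that all links of agent 1 have delay one and*

$$\sum_{m=1}^T\|H_m-p_mH\|\le\eta D.$$

The proof is given in Appendix II.

*Proof of Theorem 2.* Enlarge $S$ and $U$ if necessary so that both are nonempty. Apply Lemma 2 to their images $B_S,B_U$ under $x\mapsto2/x-1$. Take the delays from Lemma 3, with $\eta$ to be fixed below. By (3),

$$\frac{M(u)}{cD}=a_b(u)I-\Psi(u)\frac HD-E(u),\qquad E(u)=\frac1D\sum_m(H_m-p_mH)u^{m+1}.$$

On $\overline{\mathbb D}$, one has $\|E(u)\|\le\eta$. Since $E(1)=0$, also $\|E(u)\|\le(T+1)\eta|1-u|$. The matrix $a_bI-\Psi H/D$ is normal. Its singular values are $|a_b-\lambda\Psi|$, where $\lambda$ runs over the eigenvalues of $H/D$. These eigenvalues lie in $\Lambda=[-1,1-\gamma]\cup\{1\}$.

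*Admissibility.* Require $(T+1)\eta<\varepsilon_0$. For $b\in B_S$, Lemma 2(a) shows that $M(u)$ is nonsingular on $\overline{\mathbb D}\setminus\{1\}$, so $c$ is admissible.

*Divergence.* Fix $b_0\in B_U$ and a nonreal zero $u_0\in\mathbb D$ of $a_{b_0}-\Psi$. For $\lambda\in[-1,1-\gamma]$,

$$|a_{b_0}(u_0)-\lambda\Psi(u_0)|=(1-\lambda)|a_{b_0}(u_0)|\ge\gamma b_0 .$$

The zero $u_0$ is isolated. Hence there are a small closed disk $\Omega\subset\mathbb D\setminus\mathbb R$ centered at $u_0$ and a number $\rho>0$ such that $|a_{b_0}-\lambda\Psi|\ge2\rho$ on $\partial\Omega$ for all $\lambda\in\Lambda$. Neither $\Omega$ nor $\rho$ depends on the graph. If $|b-b_0|<\rho$ and $\eta<\rho$, the matrices

$$a_{b_0}I-\Psi\frac HD+s\big[(a_b-a_{b_0})I-E\big],\qquad0\le s\le1,$$

are nonsingular on $\partial\Omega$. For $s=0$, the determinant vanishes at $u_0$. By the argument principle, $\det M$ has a zero in $\Omega$.

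Finitely many intervals $|b-b_0|<\rho$ cover $B_U$, so a single $\eta>0$ serves for all $b\in B_U$. This fixes $D_0$.

Finally, all links of agent 1 have delay one, so the first entry of $M(u)\mathbf 1/(cD)$ is

$$a_b(u)-u^2=(1-u)\Big(u+\frac{1+b}2\Big).$$

This is nonzero at nonreal $u$. By part 2 of Lemma 1, $c$ is divergent. ∎

**Corollary 1.** *Fix an integer $q\ge1$ and $\delta>0$. On every sufficiently large complete graph, each of the following holds for some symmetric delays.*

1. *The admissible step sizes form at least $q$ connected components.*
2. *A $q$-step bisection on $[1/D,2/D]$ finds every tested value admissible, although a fraction at least $1-\delta$ of that interval is divergent.*

*Proof.* For part 1, take interlacing $q$-point sets $S$ and $U$. For part 2, take $S=\{2-2^{-1},\dots,2-2^{-q}\}$ and a compact set $U\subset(1,2)\setminus S$ of measure at least $1-\delta$. ∎

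## IV. An Exact Example

The proof of Theorem 2 uses very long delays, but windows already occur with short ones. Arrange 30 agents in a $5\times6$ array and connect every pair. Assign delay 6 to pairs sharing a row or a column, and delay 2 to all others.

The matrix $H_6$ has eigenvalue $9$ on $\mathbf 1$ and eigenvalues $\mu\in\{4,3,-2\}$ on $\mathbf 1^\perp$. The corresponding eigenvalues of $H_2=\mathbf 1\mathbf 1^T-I-H_6$ are $20$ and $-1-\mu$. For $c=1/18$, the eigenvalues of $M(u)/c$ on $\mathbf 1^\perp$ are therefore

$$18+11u+u^3(1+\mu-\mu u^4).$$

With $u=e^{\mathrm i\theta}$ and $s=\cos^2(\theta/2)$,

$$|1+\mu-\mu u^4|^2=1+4\mu(1+\mu)\sin^22\theta\le\min(81,\,1+1280s)<49+792s=|18+11u|^2 .$$

By Rouché's theorem, these modes have no zeros in $\overline{\mathbb D}$.

The eigenvalue of $M(u)/c$ on $\mathbf 1$ is $(1-u)u^6p(1/u)$, where

$$p(z)=c^{-1}z^6+29z^5+29z^4+9z^3+9z^2+9z+9 .$$

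The Schur–Cohn step replaces the coefficients $(\alpha_0,\dots,\alpha_d)$, listed from the leading one, by $(\alpha_0\alpha_l-\alpha_d\alpha_{d-l})_{l=0}^{d-1}$. Suppose $|\alpha_d|<\alpha_0$. Then the old polynomial has all zeros in $\mathbb D$ exactly when the new one does. Moreover, if the old one has all zeros in $\overline{\mathbb D}$, so does the new one. Up to positive factors, the steps give:

| Degree | $c=1/18$ | $c=1/19$ |
|---|---|---|
| 5 | 27, 49, 49, 9, −11, −11 | 28, 47, 47, 9, −9, −9 |
| 4 | 304, 601, 711, 391, 121 | 703, 1235, 1397, 675, 171 |
| 3 | 25925, 45131, 43371, 15381 | 874, 1415, 1397, 495 |
| 2 | 1432666, 1654381, 1415241 | 518851, 545195, 520553 |

Both quadratics have nonreal zeros. Their squared moduli are $1415241/1432666<1$ and $520553/518851>1$, respectively. Hence $c=1/18$ is admissible, while the smaller step size $c=1/19$ admits exponentially growing solutions.

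In this example the unstable mode is the network average, which an exactly constant history does not excite. Arbitrarily small perturbations of the history do excite it. In Theorem 2, no perturbation is needed.

## V. Conclusion

The supremum of the step sizes that constant symmetric delays can support was determined for every connected graph. On regular expanders of large degree, convergence and divergence can be prescribed on arbitrary disjoint compact subsets of $(1/D,2/D)$. Above the classical bound, a feasible LMI therefore does not in general certify smaller step sizes.

The constants $D_0$ and $T$ were not estimated. The spectral gap was used only to prove divergence, and whether it can be dropped remains open.

## Appendix I: Proving Lemma 2

The construction starts from a polynomial with nonnegative coefficients that is small on the unit circle except near finitely many points. Near each of them, its values trace a thin segment in a prescribed direction. The directions are chosen so that the segments near $u=-1$ pass close to $a_b$ only when $b$ is near $B_U$. A term with a very long delay then turns each close passage into a zero.

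For $u=-e^{2\mathrm i\xi}$ with $\xi$ real, direct calculation gives

$$a_b(u)=e^{\mathrm i\xi}(b\cos\xi-\mathrm i\sin\xi),\qquad|a_b(u)|\ge|\sin\xi|=\frac{|1+u|}2. \tag{4}$$

**Step 1: Parameters.** Choose $\beta\in(0,1)$ so small that $\max B_U<(1-\beta)^2$ and that $|b/b'-1|>2\beta$ for all $b\in B_S$, $b'\in B_U$. Choose $b_1,\dots,b_J\in B_U$ such that every $b\in B_U$ satisfies $|b/b_j-1|<\beta/2$ for some $j$. Fix an integer $K\ge1/\beta$.

Let $\mathbf k$ range over the vectors in $\mathbb Z^J$ with all $|k_j|<K$. Call $\mathbf k$ odd or even according to the parity of $s(\mathbf k)=\sum_jk_j$. For small $\varepsilon>0$, put

$$\xi_{\mathbf k}=\sum_jk_j\varepsilon^j,\qquad\phi_{\mathbf k}=\sum_j\frac{k_j\varepsilon^j}{b_j},\qquad r_{\mathbf k}=\prod_j\Big(1-\frac{|k_j|}K\Big),$$

$$\omega_{\mathbf k}=(-1)^{s(\mathbf k)}e^{2\mathrm i\xi_{\mathbf k}},\qquad\nu_{\mathbf k}=(-1)^{s(\mathbf k)}e^{\mathrm i(\xi_{\mathbf k}-\phi_{\mathbf k})}.$$

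Let $\mathbf k$ be odd, and let $j$ be the first index with $k_j\ne0$. Then $\phi_{\mathbf k}/\xi_{\mathbf k}\to1/b_j$ as $\varepsilon\to0$. By (4),

$$-\bar\nu_{\mathbf k}a_b(\omega_{\mathbf k})=e^{\mathrm i\phi_{\mathbf k}}(b\cos\xi_{\mathbf k}-\mathrm i\sin\xi_{\mathbf k})=b+o(1)+\mathrm i\Big(\frac b{b_j}-1+o(1)\Big)\sin\xi_{\mathbf k}, \tag{5}$$

where the $o(1)$ terms are real and uniform in $b\in(0,1)$. Fix $\varepsilon$ so small that the following three properties hold.

**(P1)** The points $\omega_{\mathbf k}$ are distinct. They have positive real part for even $\mathbf k$, and they are nonreal for odd $\mathbf k$.

**(P2)** For $b\in B_S$, odd $\mathbf k$, and real $x$,
$$|a_b(\omega_{\mathbf k})-x\nu_{\mathbf k}|>\beta|\sin\xi_{\mathbf k}|.$$

**(P3)** For each $b\in B_U$, there are a coordinate vector $\mathbf k=\mathbf e_j$ and $t\in(0,1)$ such that
$$\big|a_b(\omega_{\mathbf k})-(1-\beta)(\operatorname{Re}\omega_{\mathbf k})\,t\,r_{\mathbf k}\nu_{\mathbf k}\big|<\beta\,|\operatorname{Re}\omega_{\mathbf k}|\,|\sin\xi_{\mathbf k}|.$$

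Property (P1) holds because the $\xi_{\mathbf k}$ are distinct polynomials in $\varepsilon$ vanishing at $0$. Property (P2) follows from the imaginary part of (5).

For (P3), take $j$ with $|b/b_j-1|<\beta/2$, multiply the expression on the left by $-\bar\nu_{\mathbf k}$, and choose $t$ to cancel its real part. This $t$ lies in $(0,1)$ because $\operatorname{Re}\omega_{\mathbf k}\to-1$, $r_{\mathbf k}\ge1-\beta$, and $B_U$ is a compact subset of $(0,(1-\beta)^2)$. The remaining imaginary part has modulus at most $(\beta/2+o(1))|\sin\xi_{\mathbf k}|$.

**Step 2: The distribution.** The Fejér kernel $F(\zeta)=\sum_{|k|<K}(1-|k|/K)\zeta^k$ is nonnegative for $|\zeta|=1$. Hence, for every integer $l$,

$$g(l)=\prod_jF\big(\nu_{\mathbf e_j}\bar\omega_{\mathbf e_j}^{\,l}\big)=\sum_{\mathbf k}r_{\mathbf k}\nu_{\mathbf k}\bar\omega_{\mathbf k}^{\,l}\ge0 .$$

For large integers $N$ and $R$, define

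$$\Phi_N(u)=\frac1{Z_N}\sum_{l=3}^N\frac{g(l)}l\,u^l,\qquad\Psi(u)=\frac{u+u^{-1}}2\Big[(1-\beta)\Phi_N(u)+\beta\,u^R\,\frac{1+u}2\Big], \tag{6}$$

where $Z_N=\sum_{l=3}^Ng(l)/l$. Then $\Psi$ is a polynomial divisible by $u^2$, with nonnegative coefficients summing to one. On the unit circle, its first factor equals $\operatorname{Re}u$.

To estimate $\Phi_N$, let $|u|=1$ and $y=\min(N,|1-u|^{-1})\ge1/2$. Then

$$\sum_{l=3}^N\frac{u^l}l=\log y+O(1)$$

with an absolute constant. Indeed, replacing $u^l$ by $1$ in the terms with $l\le y$ changes the sum by at most $y|1-u|\le1$. Terms with $l>y$ exist only if $y=|1-u|^{-1}$, and Abel summation bounds their sum by $2/(y|1-u|)=2$.

Apply this estimate at each point $u\bar\omega_{\mathbf k}$. The $\omega_{\mathbf k}$ are distinct and $\omega_{\mathbf 0}=r_{\mathbf 0}\nu_{\mathbf 0}=1$, so $Z_N=\log N+O(1)$. Moreover, uniformly for $|u|=1$,

$$\Phi_N(u)=r_{\mathbf k}\nu_{\mathbf k}\,\frac{\log\min(N,|u-\omega_{\mathbf k}|^{-1})}{\log N}+O\Big(\frac1{\log N}\Big), \tag{7}$$

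where $\mathbf k$ minimizes $|u-\omega_{\mathbf k}|$.

**Step 3: No zeros on the circle.** It is claimed that, for all large $N$ and every $R\ge3$,

$$a_b(u)\ne\lambda\Psi(u)\qquad\text{for }b\in B_S,\ \lambda\in[-1,1],\ |u|=1,\ u\ne1. \tag{8}$$

If $u=e^{\mathrm i\theta}$ with $0<|\theta|\le\pi/2$, then (4) and (6) give $|\Psi(u)|\le\cos\theta<\cos(\theta/2)\le|a_b(u)|$.

Suppose (8) fails for arbitrarily large $N$ at points $u_N$ with $\operatorname{Re}u_N\le0$. By (6), there are $b^{(N)}\in B_S$ and $x_N\in[-1,1]$ with

$$|a_{b^{(N)}}(u_N)-x_N\Phi_N(u_N)|\le\beta|1+u_N|/2 .$$

Along a subsequence, $(b^{(N)},x_N,u_N,\Phi_N(u_N))$ converges to some $(b,x,u,\zeta)$, and $|a_b(u)-x\zeta|\le\beta|1+u|/2$. There are two cases.

- If $u$ is none of the $\omega_{\mathbf k}$, then $\zeta=0$ by (7). Now (4) gives $|a_b(u)|\le\beta|a_b(u)|$, which is impossible.
- If $u=\omega_{\mathbf k}$, then $\mathbf k$ is odd by (P1), and $\zeta\in\mathbb R\nu_{\mathbf k}$ by (7). This contradicts (P2).

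This proves (8).

**Step 4: Property (a).** For $b\in B_S$, the function $f=\Psi/a_b$ is nonconstant and analytic near $\overline{\mathbb D}$. Thus $f(\mathbb D)$ is open and bounded, and its boundary points are values of $f$ on the circle. If $f(\mathbb D)$ contained a real number of modulus at least one, it would have a real boundary point of modulus greater than one. This contradicts (8) and $f(1)=1$. Hence (8) holds on all of $\overline{\mathbb D}\setminus\{1\}$.

Near $u=1$, uniformly in $b$ and $\lambda$,

$$a_b(u)-\lambda\Psi(u)=(1-\lambda)+\Big(\lambda\Psi'(1)-\frac{1-b}2\Big)(1-u)+O(|1-u|^2).$$

If $\lambda\ge1/2$, the coefficient of $1-u$ is at least $1/2$, because $\Psi'(1)\ge2$. Since $\operatorname{Re}(1-u)\ge0$, the sum of the first two terms then has modulus at least $|1-u|/2$. If $\lambda\le1/2$, the constant term is at least $1/2$. So (a) holds in a neighborhood of $u=1$, and compactness gives it on the rest of $\overline{\mathbb D}$. This argument applies to any $N$ and $R$ allowed in Step 3.

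**Step 5: Property (b).** Write $a_b-\Psi=P_b-u^RQ$, where

$$P_b(u)=a_b(u)-(1-\beta)\frac{u+u^{-1}}2\Phi_N(u),\qquad Q(u)=\beta\,\frac{u+u^{-1}}2\cdot\frac{1+u}2 .$$

Given $b\in B_U$, take $\mathbf k$ and $t$ from (P3), and set $u_N=\omega_{\mathbf k}\exp(\mathrm iN^{-t})$. By (7), $\Phi_N(u_N)\to t\,r_{\mathbf k}\nu_{\mathbf k}$. Hence $|P_{b'}(u_N)|<|Q(u_N)|$ for all large $N$ and all $b'$ in a fixed neighborhood of $b$.

Since $B_U$ is compact, $N$ can now be fixed so that Step 3 applies and every $b\in B_U$ has a nonreal point $u_*$ on the circle with

$$0<|P_b(u_*)|<|Q(u_*)|. \tag{9}$$

The first inequality is arranged by moving $u_*$ slightly, since $P_b$ is a polynomial with $P_b(0)\ne0$.

Suppose (b) fails for arbitrarily large $R$, at parameters $b^{(R)}\in B_U$. Pass to a subsequence with $b^{(R)}\to b$, and take $u_*$ as in (9). Pass to a further subsequence with $u_*^R\to\alpha$, where $|\alpha|=1$. Locally uniformly in $s\in\mathbb C$,

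$$(a_{b^{(R)}}-\Psi)\big(u_*e^{s/R}\big)\to P_b(u_*)-\alpha e^sQ(u_*).$$

By (9), the limit is nonconstant and has a zero $s_0$ with $\operatorname{Re}s_0<0$. Hurwitz's theorem gives zeros $s_R\to s_0$ of the left side. For large $R$, the point $u_*e^{s_R/R}$ is nonreal and lies in $\mathbb D$, a contradiction. Thus (b) holds for all large $R$, and fixing one such $R$ completes the proof. ∎

## Appendix II: Proving Lemma 3

By [11, Theorem 3.1], there is a function $B(D)=O(\sqrt{D\log^3D})$ such that every graph of maximum degree at most $D$ has a signed adjacency matrix of norm at most $B(D)$. If such a graph has adjacency matrix $X$, its positive and negative links form two graphs with adjacency matrices $(X\pm X^\sigma)/2$. Each is within $B(D)/2$ of $X/2$.

Choose $q$ and nonnegative integers $n_m$ with $\sum_mn_m=2^q$ and $\sum_m|p_m-2^{-q}n_m|\le\eta/2$. Starting from $H$, split every current graph in this way for $q$ rounds. Each round halves the previous error and adds at most $B(D)/2$. The links are thus partitioned into $2^q$ classes, each with adjacency matrix within $B(D)$ of $2^{-q}H$.

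Assign delay $m$ to $n_m$ of the classes, and then reset all links of agent 1 to delay one. The reset changes each $H_m$ by a matrix with entries in $\{0,\pm1\}$ supported on a star, whose norm is at most $\sqrt D$. Therefore

$$\sum_m\|H_m-p_mH\|\le\frac{\eta D}2+2^qB(D)+T\sqrt D,$$

which is at most $\eta D$ for all large $D$. ∎
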